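# A Short Proof of the Global Convergence of Evolution Strategies for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente proved that, for a class of evolution strategies, the limit of a refining subsequence is Clarke stationary. They assume a locally Lipschitz objective, a nonempty hypertangent cone, two conditions on the length of the steps, and dense refining directions. Their proof treats hypertangent directions first and then reaches the Clarke tangent cone through results of nonsmooth analysis.

This note proves the theorem under the same assumptions in a single stage, from the definitions alone. Each rejected step is displaced slightly along one fixed hypertangent vector, which treats all refining directions alike. Neither the continuity of the generalized derivative nor any theorem on tangent cones is needed. The conclusion is also stronger, since the direction of differentiation need not be tangent to the feasible set.

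**Keywords:** Evolution strategies, constrained optimization, global convergence, extreme barrier function, Clarke-Jahn derivative, refining directions.

## 1 Introduction

The problem of interest is

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb{R}^n, \tag{1}$$

where the real-valued function $f$ may be evaluated only at feasible points and its derivatives are unavailable.

An evolution strategy (ES) samples points around the current iterate and recombines the best of them. Diouane, Gratton, and Vicente [6] obtained convergence guarantees for unconstrained ES's by accepting the recombined point only when it decreases $f$ sufficiently. In [7] they extended the method to (1). Their main result, [7, Theorem 2.1], is the subject of this note.

The proof in [7] follows the analysis of direct search by Audet and Dennis [1], which Vicente and Custódio [11] extended to sufficient decrease and to certain discontinuous functions. It has four ingredients:

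- (a) the Clarke-Jahn derivative is nonnegative along hypertangent refining directions;
- (b) it is continuous, as a function of the direction, on the hypertangent cone [1];
- (c) every Clarke tangent vector is a limit of hypertangent ones, if there are any (Rockafellar [9, 10]);
- (d) the derivative extends to the Clarke tangent cone by a passage to the limit [1, Proposition 3.9].

This is the simplest earlier route that we know. Later work also starts from hypertangent directions; see [5, Theorems 4.2–4.5] and [2, Definition 4.6].

The proof below modifies the estimate behind (a) so that it applies to every refining direction. The refining directions form a closed set, so if they are dense in the unit sphere, they are all of it. Nothing remains to be approximated, and (b), (c), and (d) are not used.

The Lipschitz comparison of difference quotients is the classical one of [1]. The view of hypertangency as an interior cone condition is Rockafellar's [9]. As we recall it, the proof of [1, Proposition 3.9] also moves a base point along a hypertangent vector. What is proposed here is to apply such a displacement directly to the rejected steps, with a size proportional to their misalignment.

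Section 2 describes the algorithm and proves the theorem. Section 3, on which the proof does not depend, reconciles the conventions used here with those of [7]. Section 4 concludes. Norms are Euclidean, and $B(x;r)$ is the closed ball of center $x$ and radius $r$.

## 2 Global convergence of evolution strategies under constraints

Let $f_\Omega$ be the extreme barrier function, equal to $f$ on $\Omega$ and to $+\infty$ elsewhere. Let $\rho$ be a forcing function: positive, nondecreasing, and such that $\rho(\sigma)=o(\sigma)$ as $\sigma\downarrow0$. The algorithm of [7] has the following form. Its rules for generating directions and weights play no role in the analysis and are left arbitrary.

**Algorithm 2.1 ES with extreme barrier and sufficient decrease**

**Initialization:** Take $x_0\in\Omega$, $\sigma_0>0$, integers $\lambda\ge\mu\ge1$, and $0<\beta_1\le\beta_2<1$.

**For $k=0,1,2,\dots$**

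1. **Offspring:** Generate points $x_k+\sigma_k\tilde d_k^i$, $i=1,\dots,\lambda$, and number them by increasing value of $f_\Omega$.
2. **Recombination:** Given weights $\omega_k^i$, form $a_k=\sum_{i=1}^{\mu}\omega_k^i\tilde d_k^i$ and the trial point $z_k=x_k+\sigma_ka_k$.
3. **Acceptance:** If $f_\Omega(z_k)\le f(x_k)-\rho(\sigma_k)$, the iteration is successful, with $x_{k+1}=z_k$ and $\sigma_{k+1}\ge\sigma_k$. If not, it is unsuccessful, with $x_{k+1}=x_k$ and $\sigma_{k+1}\in[\beta_1\sigma_k,\beta_2\sigma_k]$.

All iterates are feasible, and

$$f(z_k)-f(x_k)>-\rho(\sigma_k)\quad\text{whenever iteration $k$ is unsuccessful and } z_k\in\Omega. \tag{2}$$

A *refining subsequence* is an infinite set $K$ of unsuccessful iterations along which $\sigma_k\to0$. The main theorem takes one as given. For completeness, we include the standard proof that one exists (see [6]).

**Lemma 2.1** *If $f$ is bounded below on $\Omega$, there is a refining subsequence $K$. If, in addition, $\{x_k\}$ is bounded and $\Omega$ is closed, $K$ can be chosen so that $\{x_k\}_K$ converges to a point of $\Omega$.*

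**Proof.** Suppose that $\bar\sigma=\inf_k\sigma_k>0$. Each success lowers $f$ by at least $\rho(\bar\sigma)$, so there are finitely many successes. Then $\sigma_k\to0$, a contradiction.

Hence $K=\{k:\sigma_{k+1}<\min_{j\le k}\sigma_j\}$ is infinite. Its iterations are unsuccessful, and $\sigma_k\le\sigma_{k+1}/\beta_1\to0$ on $K$. The last assertion follows by extracting a convergent subsequence. ■

Stationarity is measured by the Clarke-Jahn derivative [3, 8] at $x_*\in\Omega$,

$$f^\circ(x_*;d)=\limsup_{\substack{x\to x_*,\ t\downarrow0\\ x\in\Omega,\ x+td\in\Omega}}\frac{f(x+td)-f(x)}{t}. \tag{3}$$

We use this formula for every $d\in\mathbb{R}^n$, with value $-\infty$ if there is no admissible sequence of pairs $(x,t)$. Clearly $f^\circ(x_*;0)=0$, and rescaling $t$ gives $f^\circ(x_*;cd)=cf^\circ(x_*;d)$ for $c>0$.

**Definition 2.1** *The hypertangent cone $T^H_\Omega(x_*)$ consists of the vectors $d$ for which some $\epsilon>0$ satisfies*

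$$x+tB(d;\epsilon)\subset\Omega\quad\text{for all } x\in\Omega\cap B(x_*;\epsilon)\text{ and } 0<t<\epsilon.$$

**Definition 2.2** *The Clarke tangent cone $T^{Cl}_\Omega(x_*)$ consists of the vectors $v$ with the following property: given feasible points $p_j\to x_*$ and positive numbers $t_j\to0$, one can find $v_j\to v$ with $p_j+t_jv_j\in\Omega$.*

Directly from the definitions, both sets are invariant under positive scaling and the first is contained in the second. The point $x_*$ is *Clarke stationary* if $f^\circ(x_*;v)\ge0$ for all $v\in T^{Cl}_\Omega(x_*)$.

Finally, a *refining direction* of a convergent refining subsequence $K$ is the limit of $a_k/\|a_k\|$ along an infinite set $K'\subset K$ on which $z_k\in\Omega$.

### 2.1 Asymptotic results for black-box constraints

**Theorem 2.1** *Let $K$ be a refining subsequence along which $x_k\to x_*\in\Omega$. Suppose that $T^H_\Omega(x_*)\neq\emptyset$ and that $f$ is Lipschitz continuous, with constant $\nu$, on the feasible points near $x_*$. Suppose also that the step lengths $t_k=\sigma_k\|a_k\|$ are positive and satisfy, along $K$,*

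$$\text{(i)}\ \ t_k\to0,\qquad\qquad\text{(ii)}\ \ \rho(\sigma_k)/t_k\to0.$$

*Then $f^\circ(x_*;d)\ge0$ for every refining direction $d$.*

*If the refining directions are dense in the unit sphere, then $f^\circ(x_*;v)\ge0$ for every $v\in\mathbb{R}^n$. In particular, $x_*$ is Clarke stationary.*

**Proof.** Take one hypertangent vector, divide it by its constant $\epsilon$, and call the result $h$. With $r=t\epsilon$, Definition 2.1 reads

$$B(x+rh;r)\subset\Omega\quad\text{for all } x\in\Omega\cap B(x_*;\epsilon)\text{ and } 0\le r<\epsilon^2, \tag{4}$$

the case $r=0$ being trivial.

Let $d$ be a refining direction, attained along $K'$. For $k\in K'$, set

$$r_k=\|x_k+t_kd-z_k\|=t_k\left\|d-\frac{a_k}{\|a_k\|}\right\|=o(t_k),\qquad y_k=x_k+r_kh.$$

By (i), the points $x_k$, $z_k$, $y_k$, and $y_k+t_kd$ all tend to $x_*$. By construction,

$$y_k\in B(x_k+r_kh;r_k)\quad\text{and}\quad y_k+t_kd\in B(z_k+r_kh;r_k),$$

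so (4) shows that both points are feasible for large $k\in K'$. Their distances to $x_k$ and $z_k$ are at most $\|h\|r_k$ and $(\|h\|+1)r_k$, respectively. With $C=\nu(2\|h\|+1)$, Lipschitz continuity and (2) give

$$\frac{f(y_k+t_kd)-f(y_k)}{t_k}\ \ge\ \frac{f(z_k)-f(x_k)-Cr_k}{t_k}\ >\ -\frac{\rho(\sigma_k)}{t_k}-C\frac{r_k}{t_k}. \tag{5}$$

The right-hand side tends to zero by (ii). Hence $f^\circ(x_*;d)\ge0$.

The refining directions are the limit points of a sequence and therefore form a closed set. If this set is dense in the unit sphere, every unit vector is a refining direction. The second assertion then follows by scaling. ■

This contains [7, Theorem 2.1], where the first conclusion is stated for $d\in T^H_\Omega(x_*)$ and the second for $v\in T^{Cl}_\Omega(x_*)$. For a tangent vector $v$ that is not hypertangent, [7] takes as the derivative the limit

$$\lim_{d\to v,\ d\in T^H_\Omega(x_*)}f^\circ(x_*;d) \tag{6}$$

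instead of (3). Stationarity holds in that sense too, because every term in (6) has just been shown to be nonnegative.

When $d$ is hypertangent, one may take $y_k=x_k$, and (5) becomes the classical estimate (a). For other directions that choice can fail. For instance, if $\Omega$ is a disk, $x_k=x_*$ lies on its boundary, and $d$ is tangent to the circle there, then $x_k+td$ is infeasible for all $t>0$. The displacement $r_kh$ restores feasibility while changing $f$ by only $o(t_k)$.

### 2.2 Asymptotic results when tangent cones are known

Density in the whole sphere is a demanding assumption. If $f$ is continuously differentiable around $x_*$, the conclusion of Theorem 2.1 gives $\nabla f(x_*)^\top v\ge0$ for all $v$. Thus $\nabla f(x_*)=0$, even at a boundary point. When tangent cones can be computed, it is natural to require density only within a cone, and the same proof applies.

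**Theorem 2.2** *Let the assumptions in the first paragraph of Theorem 2.1 hold, including (i) and (ii), and let $T$ be a cone containing $T^{Cl}_\Omega(x_*)$. If every unit vector of $T$ lies in the closure of the set of refining directions, then $x_*$ is Clarke stationary.*

**Proof.** The set of refining directions is closed, so it contains every unit vector of $T$. Theorem 2.1 and scaling give $f^\circ(x_*;\cdot)\ge0$ on $T$. ■

In [7, Theorem 2.2], $T$ is the union of the Clarke tangent cones at the boundary points lying within some fixed distance of all sufficiently late iterates. The proof given there also uses the inclusion $T^{Cl}_\Omega(x_*)\subset T$, which holds when $x_*$ is one of those boundary points.

In general the inclusion has to be assumed. Take $\Omega=[0,\infty)$, $f(x)=|x|$, $x_0=1$, and $a_k=1$ for all $k$. Every iteration is unsuccessful, and (i) and (ii) hold. With distance $1$ one gets $T=[0,\infty)$, whose only unit vector is refining. Yet $x_*=1$ is not stationary.

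## 3 Agreement with earlier conventions

### The derivative on the Clarke tangent cone

It is known that (6) exists and agrees with (3) [1, 10]. Section 2 did not need this fact, but the ball condition (4) gives a quick proof of it as well.

**Proposition 3.1** *Let $x_*\in\Omega$, let $T^H_\Omega(x_*)\ne\emptyset$, and let $f$ be Lipschitz continuous on the feasible points near $x_*$. Then $f^\circ(x_*;\cdot)$ is finite and Lipschitz continuous on $\mathbb{R}^n$, and every $v\in T^{Cl}_\Omega(x_*)$ is a limit of hypertangent vectors. Consequently, for such $v$, the limit (6) exists and equals $f^\circ(x_*;v)$.*

**Proof.** Let $h$ and $C$ be as in the proof of Theorem 2.1, and fix $u,v\in\mathbb{R}^n$. Given feasible points $x$ and $x+tu$ with $t>0$, put $r=t\|u-v\|$ and $y=x+rh$. For $x$ near $x_*$ and $t$ small, (4) shows that $y$ and $y+tv$ are feasible. As in (5),

$$\frac{f(y+tv)-f(y)}{t}\ \ge\ \frac{f(x+tu)-f(x)}{t}-C\|u-v\|.$$

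Thus $f^\circ(x_*;v)\ge f^\circ(x_*;u)-C\|u-v\|$. Taking $u=0$ and $v=0$ in turn proves finiteness. Exchanging $u$ and $v$ proves Lipschitz continuity.

Now let $v\in T^{Cl}_\Omega(x_*)$. It suffices to show that $v+ch$ is hypertangent for every $c>0$. If it were not, there would be feasible $p_j\to x_*$, positive $t_j\to0$, and $w_j\to v+ch$ with $p_j+t_jw_j\notin\Omega$. Choose $v_j\to v$ such that $q_j=p_j+t_jv_j\in\Omega$. For large $j$ one has $\|w_j-v_j-ch\|\le c$, and so, by (4),

$$p_j+t_jw_j\in B(q_j+ct_jh;ct_j)\subset\Omega,$$

a contradiction. ■

### Infeasible trial points

The definition of a refining direction, here and in [7], counts only feasible trial points. One might instead assume density for all limit points of $\{a_k/\|a_k\|\}_K$, whether or not the trial points are feasible. Under the remaining assumptions of Theorem 2.1, $x_*$ is still Clarke stationary.

Indeed, by closedness, each unit hypertangent vector $d$ is then such a limit point. By (i) and Definition 2.1, the corresponding trial points $x_k+t_ka_k/\|a_k\|$ are eventually feasible, so $d$ is a refining direction. Theorem 2.1 gives $f^\circ(x_*;\cdot)\ge0$ on $T^H_\Omega(x_*)$. This is stationarity in the sense of (6), and hence also in the sense of (3), by Proposition 3.1.

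## 4 Conclusions

The main theorem of [7] follows from the ball condition (4), the estimate (5), and the closedness of a set of limit points. The hypertangent cone contributes a single vector to the argument, and the Clarke tangent cone appears only in the statement of the conclusion.

The proof of Theorem 2.1 uses the algorithm only through the feasibility of the iterates and inequality (2). It therefore applies, under the same assumptions, to any method whose rejected feasible steps satisfy (2), including directional direct search with an extreme barrier [1, 4]. As in [7], the density of the refining directions is a hypothesis, and verifying it for a particular sampling and recombination rule is a separate question.
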